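# Optimal Anchor Point Shrinkage for the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many assets and a short history of returns, a factor-based covariance estimate depends heavily on its estimate of the leading eigenvector. The multi anchor point shrinkage (MAPS) estimator of Gurdogan and Kercheval corrects the sample eigenvector using side information encoded in a subspace. As the number of assets grows with the sample size fixed, MAPS matches the best vector in the span of that subspace and the sample eigenvector.

We find the smallest limiting error that *any* estimator can have, and construct an estimator that attains it. The laws of the betas and residuals are unknown, the residuals may be serially dependent, and three dates suffice. We add two hypotheses, neither of which can be dropped: the residuals have a common stationary law, and the factor returns are in general position. The estimator is asymptotically never worse than MAPS. For almost all factor returns it is strictly better wherever the MAPS error does not vanish. For iid assets it is optimal, and with several factors it minimizes every principal angle at once.

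Under the original hypotheses alone, we also extend the rank order consistency theorem for MAPS to arbitrary partial orders and find its threshold, which is width $o(p)$.

## 1 Introduction

We study estimation of the leading eigenvector of a covariance matrix when the dimension $p$ tends to infinity and the number $n$ of observations stays fixed. This "HL regime" suits equity portfolios, where thousands of stocks are followed over a few dozen dates. The sample eigenvector is inconsistent in this regime, and its error passes into optimized portfolios.

Goldberg, Papanicolaou and Shkolnik [2022] reduce the error by shrinking toward the constant vector, which gives the GPS estimator. Gurdogan and Kercheval [2021], cited below as GK, shrink toward a subspace spanned by several "anchor points". Shkolnik [2022] and Goldberg and Kercheval [2023] interpret eigenvector shrinkage as a James–Stein rule. Goldberg, Gurdogan and Kercheval [2025] adapt the subspace to portfolio constraints. Multi-factor versions appear in Shkolnik et al. [2025] and Yoon and Jung [2025]. Seong, Hong and Jung [2026] treat $n$ proportional to $p$, including targets of proportional dimension for Gaussian data. All these estimators lie in the span of the target and the sample eigenvectors.

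Empirical Bayes theory (Robbins [1956]) suggests leaving that span. Zhong, Su and Fan [2022] do so for PCA with $n$ growing, where the eigenvector noise is asymptotically Gaussian. Song, Lee and Ng [2026] treat short panels with a parametric error model. Ignatiadis et al. [2023] allow an unknown noise law, but require conditionally iid replicates and reach a benchmark that holds one replicate out. The model of GK has neither a parametric noise law nor independence across dates, and its factor is unobserved.

### 1.1 Mathematical setting and background

The observed returns form the $p\times n$ matrix
$$R=\beta X^T+Z,\tag{1}$$
with exposures $\beta\in\mathbb R^p$, factor returns $X\in\mathbb R^n$, residuals $Z$, and $n\ge2$. Increasing $p$ appends rows. The covariance matrix $\sigma^2\beta\beta^T+\delta^2I$ has leading eigenvector $b=\beta/\|\beta\|$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in $\mathbb R^p$, with the Frobenius norm for matrices, and use a dot and $|\cdot|$ in fixed dimensions.

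Let $q=\mathbf 1/\sqrt p$, and let $h$ be the unit leading eigenvector of $RR^T/n$ with $(h,q)\ge0$. Let $s_p^2$ be its eigenvalue, $l_p^2$ the mean of the next $n-1$ eigenvalues, and $\psi_p^2=1-l_p^2/s_p^2$. For a subspace $L$ with orthogonal projection $P_L$, the MAPS estimator is
$$\hat h_L=\frac{\tau_ph+P_Lh}{\|\tau_ph+P_Lh\|},\qquad \tau_p=\frac{\psi_p^2-\|P_Lh\|^2}{1-\psi_p^2}.\tag{2}$$
The GPS estimator $\hat h_q$ is the case $L=\operatorname{span}(q)$.

GK require $\dim L_p$ to be *square root dominated*: nondecreasing, with $\sum_p(\dim L_p/p)^2<\infty$. This forces $\dim L_p=o(\sqrt p)$. Their Theorem 5.1 shows that $\hat h_L$ is then asymptotically the unit vector of $\operatorname{span}(h,L)$ closest to $b$. From it they deduce consistency for certain partitions ordered by beta (their Theorem 2.3), and a gain over GPS from an earlier block of data (their Theorem 2.4).

### 1.2 Contributions

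We define a nonlinear MAPS estimator $\hat h_*$. Theorem 2.1 shows that, for iid assets, it is asymptotically optimal among all estimators. Theorem 2.2 shows that it improves on MAPS for every subspace of dimension $o(p)$, even when the betas are not identically distributed. Proposition 2.3 shows why our two added assumptions are needed. Theorem 2.4 sharpens the rank order theorem of GK without those assumptions. Theorem 2.5 covers several factors.

Several ingredients are borrowed:

- Learning the error law by filtering out individual coefficients follows Kotlarski [1967] and Arellano and Bonhomme [2012], who use independent errors or innovations. We use stationarity instead, a familiar assumption for panels (Chernozhukov et al. [2013]).
- Optimizing over all laws compatible with the data resembles the method of Ignatiadis and Wager [2022].
- The link between maximal variance and minimax estimation is classical; see Grünwald and Dawid [2004].
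- Lower bounds from antichains are known in isotonic regression (Han et al. [2019]).

We prove no convergence rate for $\hat h_*$ and report no simulations. Section 2 states the theorems and Section 3 discusses portfolios. Section 4 contains the proofs, with technical steps deferred to Section 5.

## 2 Main Theorems

### 2.1 Assumptions and Definitions

Write $\beta_j$, $r_j$, $z_j$ for the exposure, returns and residuals of asset $j$, so that $r_j=X\beta_j+z_j\in\mathbb R^n$. The assumptions of GK are as follows.

- **A1.** The $\beta_j$ are independent, with $|\beta_j|\le K$. Their cross-sectional mean and variance have positive limits.
- **A2.** $\beta$, $X$ and $Z$ are independent.
- **A3.** The entries of $X$ are iid, with mean zero and variance $\sigma^2$.
- **A4.** The $z_j$ are independent and centered, with covariance $\delta^2I$, $\delta>0$, and uniformly bounded fourth moments.

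All our results are conditional on the realized $X\ne0$. For $m$ factors the model is $R=BX^T+Z$, where $X$ is $n\times m$ and $B$ has rows $\beta_j\in\mathbb R^m$. When $m>1$, A1 means that $|\beta_j|\le K$ and $B^TB/p$ has a positive definite limit.

For a vector or matrix with $n$ rows, the subscript $-$ deletes the last row and the subscript $+$ deletes the first. The added assumptions are these.

- **A5.** (Stationarity) The $z_j$ have a common law $F$, and $z_{j,-}$ has the same law as $z_{j,+}$.
- **A6.** (General position) The matrix $[X_-\ X_+]$ has rank $2m$.

A5 allows volatility clustering and random asset-specific volatility. If $n\ge2m+1$, then A6 holds for Lebesgue almost every $X$. Indeed, its failure is an algebraic condition, and it holds when the columns of $X$ are the coordinate vectors $e_2,e_4,\dots,e_{2m}$.

Side information is *exogenous* if, jointly with the betas and $X$, it is independent of $Z$.

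**Definition.** Fix $d$ and a tolerance $\epsilon_p\to0$ with $p^{1/4}\epsilon_p\to\infty$. Observed vectors $a_1,\dots,a_p\in\mathbb R^d$, which may change with $p$, are *anchors* if there are exogenous $a_j^*$ such that, almost surely,
$$\frac1p\sum_j|a_j^*|=O(1),\qquad \frac1p\sum_j|a_j-a_j^*|=o(\epsilon_p).\tag{3}$$

Examples are sector labels, normalized ranks, and $a_j=0$ (no information). When the $a_j$ are themselves exogenous, take $\epsilon_p=p^{-1/5}$.

Given a law $G$ on $\mathbb R^m\times\mathbb R^d$, the subscript $0$ denotes a typical asset. That is, $(\beta_0,a_0)\sim G$ and $z_0\sim F$ are independent, and
$$r_0=X\beta_0+z_0,\qquad \mu_0=\mathbb E[\beta_0\mid r_0,a_0],\qquad \operatorname{mmse}(G)=\mathbb E|X(\beta_0-\mu_0)|^2.$$

### 2.2 The nonlinear MAPS estimator

By A6, some linear filter of the first $n-1$ returns contains only noise, while the same filter applied one date later contains beta plus noise. By A5 the two noises have the same law. The estimator uses this fact through linear constraints.

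Let $\hat V$ be the $n\times m$ matrix of leading right singular vectors of $R$. For $m=1$, choose its sign so that $R\hat V$ is a positive multiple of $h$. A *grid point* of a Euclidean space has all its coordinates in $p^{-1}\mathbb Z\cap[-p,p]$. For complex $x$, put $\langle x\rangle=\max(|\operatorname{Re}x|,|\operatorname{Im}x|)$.

An *assignment* is a list $\pi=(\pi_1,\dots,\pi_p)$ of probability measures on the grid points of $\mathbb R^m$. Think of $\pi_j$ as a randomized guess at $\hat V^TX\beta_j$. Draw $j$ uniformly, draw $t$ from $\pi_j$, and set $r=r_j$, $a=a_j$, $\zeta=r-\hat Vt$. With $\mathbb E_\pi$ denoting this average, define
$$\Phi_\pi(s,w,u)=\mathbb E_\pi e^{i(s\cdot t+w\cdot a+u\cdot\zeta)},\qquad g_\pi(s,w)=\Phi_\pi(s,w,0),\qquad f_\pi(u)=\Phi_\pi(0,0,u).$$
These are linear in $\pi$. For $v\in\mathbb R^{n-1}$, define also
$$\varphi_\pm(v,w)=\frac1p\sum_je^{i(v\cdot r_{j,\pm}+w\cdot a_j)}.$$

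**Step 1 (stationarity).** Let $\mathcal K_1$ be the set of assignments satisfying
$$\mathbb E_\pi|t|^4\le1+\frac1p\sum_j|r_j|^4\tag{C1}$$
and, at all grid points $(v,w)$,
$$\big\langle g_\pi(\hat V_+^Tv,w)\,\varphi_-(v,0)-g_\pi(\hat V_-^Tv,0)\,\varphi_+(v,w)\big\rangle\le\epsilon_p(1+|v|+|w|).\tag{C2}$$

**Step 2 (independence).** Let $\pi^0$ be the element of $\mathcal K_1$ of least Euclidean norm, and put
$$\Delta(s,w)=\max_{\pi\in\mathcal K_1}\langle g_\pi(s,w)-g_{\pi^0}(s,w)\rangle.$$
Let $\mathcal K_2$ be the set of $\pi\in\mathcal K_1$ satisfying, at all grid points $(s,w,u)$,
$$\big\langle\Phi_\pi(s,w,u)-g_{\pi^0}(s,w)f_\pi(u)\big\rangle\le2\Delta(s,w)+\epsilon_p(1+|s|+|w|+|u|).\tag{C3}$$

**Step 3 (maximal variance).** Write $\bar\pi_j$ for the mean of $\pi_j$. Let $\hat\pi$ maximize
$$J(\pi)=\frac1p\sum_j\int|t-\bar\pi_j|^2\,d\pi_j=\mathbb E_\pi|t|^2-\frac1p\sum_j|\bar\pi_j|^2$$
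over $\mathcal K_2$. The means $\hat\theta_j$ of the $\hat\pi_j$ are unique, by strict convexity of the last sum. They form the rows of a $p\times m$ matrix $\hat\Theta$.

We estimate the column space of $B$ by that of $\hat\Theta$. For $m=1$ the estimator is
$$\hat h_*=\hat\Theta/\|\hat\Theta\|.$$
If a constraint set is empty or $\operatorname{rank}\hat\Theta<m$, use PCA instead.

Both constraint sets are polytopes. For fixed $n,m,d$, the construction therefore consists of polynomially many linear and convex quadratic programs of polynomial size, although the exponents are large. It uses no knowledge of $X$, $F$, $G$ or $K$.

**Theorem 2.1.** *Let $m=1$ and assume A1–A6. Suppose the pairs $(\beta_j,a_j)$ form an exogenous iid sequence with law $G$, and $\mathbb E|a_0|<\infty$. Put*
$$\rho=\big(\mathbb E\mu_0^2/\mathbb E\beta_0^2\big)^{1/2}.$$

*(a) Almost surely, $\|\hat h_*-b\|^2\to2(1-\rho)$.*

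*(b) Let the unit vector $\tilde h$ be any measurable function of $R$ and the anchors, possibly chosen with knowledge of $X$, $F$ and $G$. Almost surely, $\limsup|(\tilde h,b)|\le\rho$, and hence $\liminf\|\tilde h-b\|^2\ge2(1-\rho)$.*

Thus consistent estimation is possible exactly when $\beta_0$ is a function of $(r_0,a_0)$, and $\hat h_*$ is consistent whenever any estimator is.

If $F$ has an everywhere positive density, the law of $\beta_0$ given $(r_0,a_0)$ is equivalent to its law given $a_0$. The condition is then that $\beta_0$ be a function of $a_0$. One anchor equal to an unknown strictly monotone transform of beta is enough.

If $F$ is purely atomic, almost every $X$ is parallel to no difference of distinct atoms. Then $r_0$ determines $\beta_0$, and $\hat h_*$ is consistent with no side information at all.

The next theorem compares the two estimators for the general betas allowed by A1.

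**Theorem 2.2.** *Let $m=1$ and assume A1–A6. Let $L=L_p$ be exogenous subspaces of dimension $k_p=o(p)$. Compute $\hat h_*$ with the rows of $P_LR$ as anchors and $\epsilon_p=((k_p+\log p)/p)^{1/7}$.*

*(a) Almost surely,*
$$\limsup_{p\to\infty}\big(\|\hat h_*-b\|-\|\hat h_L-b\|\big)\le0.$$

*(b) Suppose $X$ lies outside a certain Lebesgue null set that depends only on $F$. Almost surely, this upper limit is strictly negative along every subsequence on which $\|\hat h_L-b\|$ is bounded away from zero.*

When the factor returns have a density, the exception in (b) has probability zero. Every nonvanishing MAPS error can then be reduced using the same information.

**Proposition 2.3.** *For every $X\ne0$ there are two one-factor models, on one probability space and with the same $R$, that satisfy A1, A2 and A4 and have iid betas and iid residual rows. In each model, $\beta_j$ is a fixed function of $r_j$. Yet their eigenvectors $b^{(1)},b^{(2)}$ satisfy, almost surely,*
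$$(\hat h_q,b^{(k)})\to\tfrac{\sqrt3}2\quad(k=1,2),\qquad \limsup\tfrac12\big[(\tilde h,b^{(1)})+(\tilde h,b^{(2)})\big]\le\tfrac{\sqrt3}2$$
*for every sequence of unit vectors $\tilde h$. If the entries of $X$ are equal, both models satisfy A5.*

Here $\rho=1$ in both models, but no estimator even beats GPS in both. Taking $X$ to satisfy A6 shows that Theorem 2.1 fails without A5. Taking $X$ constant shows that it fails without A6.

### 2.3 The MAPS estimator with partial order information

This subsection concerns the linear estimator (2) and does not use A5 or A6.

For a partition $\mathcal P$ of $\{1,\dots,p\}$, let $L(\mathcal P)$ be the space of vectors that are constant on each atom. The partition is *$\beta$-ordered* if, of any two atoms, one has all its betas at most those of the other. A partial order $\prec$ is *compatible* with $\beta$ if $j\prec k$ implies $\beta_j\le\beta_k$. Its *width* is the largest size of a set of pairwise incomparable indices.

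**Theorem 2.4.** *Let $m=1$. In (a) and (b), assume A1–A4 and let the partitions or orders be exogenous.*

*(a) If $\mathcal P(p)$ is $\beta$-ordered, with $o(p)$ atoms and largest atom of size $o(p)$, then $\|\hat h_{L(\mathcal P(p))}-b\|\to0$ almost surely.*

*(b) If $\prec_p$ is compatible with $\beta$ and has width $o(p)$, then there are partitions $\mathcal P(p)$, computed from $\prec_p$ alone, with the same conclusion.*

*(c) Let $Z$ have iid $N(0,\delta^2)$ entries. For every partial order of width $N$ and every estimator $\tilde h$, some compatible $\beta\in\{1,2\}^p$ has*
$$\mathbb E\|\tilde h-b\|^2\ge c_0\,(N-1)/p,$$
*where $c_0>0$ depends only on $|X|/\delta$.*

Part (a) contains Theorem 2.3 of GK. That theorem requires a square root dominated number of atoms tending to infinity, with no atom larger than a fixed multiple of the average. Part (b) applies, for example, when stocks are ranked only within each of $o(p)$ industries and no comparison across industries is known. By (c), uniform consistency over bounded compatible betas is impossible unless the width is $o(p)$.

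### 2.4 Dynamic and multi-factor estimators

Suppose an exogenous earlier block of returns $R'=\beta'X'^T+Z'$ is available, with sample eigenvector $h'$. The dynamic estimator of GK is $\hat h_L$ for $L=\operatorname{span}(h',q)$, so Theorem 2.2 improves on it.

Suppose further that, given the factor returns, the triples $(\beta_j,\beta_j',z_j')$ are iid and integrable. Take the rows of $R'$ as anchors. By Theorem 2.1, no estimator based on the two blocks has smaller limiting error than $\hat h_*$, whatever the relation between $\beta$ and $\beta'$.

For several factors, we measure error by principal angles to the column space of $B$.

**Theorem 2.5.** *Assume A1–A6 with $m$ factors, and let $(\beta_j,a_j)$ be iid as in Theorem 2.1. Let $\rho_1^2\ge\dots\ge\rho_m^2$ be the eigenvalues of*
$$(\mathbb E\beta_0\beta_0^T)^{-1}\,\mathbb E\mu_0\mu_0^T.$$
*Almost surely, the squared cosine of the $k$th smallest principal angle between the column spaces of $\hat\Theta$ and $B$ tends to $\rho_k^2$, for each $k$. For any $m$-dimensional subspace computed from the information in Theorem 2.1(b), the corresponding upper limit is almost surely at most $\rho_k^2$.*

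The competitors here include the multi-factor James–Stein estimators of Section 1, with targets built from the same anchors.

## 3 Tracking Error

In Theorem 3.1 of GK, the squared tracking error of the minimum variance portfolio built from a unit vector $\tilde h$ has leading terms proportional to $\mathcal E^2(\tilde h)$ and $\mathcal D(\tilde h)/p$. These are defined by
$$\mathcal E(\tilde h)=\frac{(b,q)-(b,\tilde h)(\tilde h,q)}{1-(\tilde h,q)^2},\qquad \mathcal D(\tilde h)=\frac{(\tilde h,q)^2\,(1-(\tilde h,b)^2)}{(1-(\tilde h,q)^2)(1-(b,q)^2)},$$
and are called the optimization bias and the eigenvector bias. Among estimators that remove the first, $\hat h_*$ minimizes the second.

**Theorem 3.1.** *In the setting of Theorem 2.1, put $\alpha=\mathbb E\beta_0/(\mathbb E\beta_0^2)^{1/2}$. Then $0<\alpha<\rho$ and, almost surely,*
$$\mathcal E(\hat h_*)\to0,\qquad \mathcal D(\hat h_*)\to\mathcal D_*=\frac{\alpha^2(1-\rho^2)}{(\rho^2-\alpha^2)(1-\alpha^2)}.$$
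*Every estimator with $\mathcal E(\tilde h)\to0$ almost surely has $\liminf\mathcal D(\tilde h)\ge\mathcal D_*$ almost surely.*

*Proof.* We have $\mathbb E\mu_0=\mathbb E\beta_0>0$. Also $\operatorname{Cov}(r_0,\mu_0)=X\operatorname{Var}\beta_0\ne0$, so $\mu_0$ is not constant and $\alpha<\rho$.

The strong law gives $(b,q)\to\alpha$, and Theorem 2.1 gives $(\hat h_*,b)\to\rho$. Equation (8) below gives $(\hat h_*,q)\to\mathbb E\mu_0/(\mathbb E\mu_0^2)^{1/2}=\alpha/\rho$. Substitution yields both limits.

If $\mathcal E(\tilde h)\to0$, then $(\tilde h,b)(\tilde h,q)\to\alpha$. Theorem 2.1(b) then gives $\liminf(\tilde h,q)^2\ge\alpha^2/\rho^2$. The last claim follows because $\mathcal D$ increases with $(\tilde h,q)^2$ and decreases with $(\tilde h,b)^2$. ∎

We have no rate for $\mathcal E(\hat h_*)$, so we do not claim that its total tracking error is below that of MAPS.

## 4 Proofs of the Main Theorems

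Except in Sections 4.2 and 4.4 and the proof of Theorem 2.4(c), we condition on the betas and all exogenous information. Only $Z$ is then random. Convergence of laws means weak convergence.

### 4.1 Oracle Theorems

Put $S=BX^T$ and $\hat S=\hat\Theta\hat V^T$. Let $G_p$ be the empirical law of $(\beta_j,a_j)_{j\le p}$. By A1 and (3), these laws are almost surely tight.

**Theorem 4.1.** *Assume A1–A6 and (3). Almost surely, along every subsequence on which $G_p$ converges to some $G$,*
$$\limsup\|\hat S-S\|^2/p\le\operatorname{mmse}(G).$$

The proof rests on two propositions, which have the same hypotheses and are proved in Section 5. The first says that the truth satisfies the constraints.

**Proposition 4.2.** *Let $t_j^*$ be a grid point nearest to $\hat V^TX\beta_j$, and let $\pi_j^*$ be the point mass at $t_j^*$. Almost surely, $\max_j|\hat Vt_j^*-X\beta_j|=O(p^{-1/4})$, and $\pi^*\in\mathcal K_2$ for all large $p$.*

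The second says that every assignment satisfying the constraints has the correct limiting law.

**Proposition 4.3.** *Almost surely, the following holds along every subsequence on which $G_p\to G$ and $\hat V\to V$. With $\theta_0=V^TX\beta_0$, we have $V\theta_0=X\beta_0$. For every choice of $\pi^p\in\mathcal K_2$, the law of $(t,a,r)$ under $\pi^p$ converges to that of $(\theta_0,a_0,r_0)$.*

*Proof of Theorem 4.1.* By compactness, it suffices to treat a further subsequence on which $\hat V\to V$.

For large $p$, the segment from $\hat\pi$ to $\pi^*$ lies in $\mathcal K_2$. The derivative of $J$ at $\hat\pi$ along this segment is
$$\frac1p\sum_j\Big(|t_j^*|^2-\int|t|^2d\hat\pi_j-2\hat\theta_j\cdot(t_j^*-\hat\theta_j)\Big)=\frac1p\sum_j|t_j^*-\hat\theta_j|^2-J(\hat\pi).$$
It is nonpositive because $\hat\pi$ is a maximizer. Moreover, the mean of $\hat\pi_j$ minimizes its mean squared deviation. So for every bounded continuous $\chi:\mathbb R^{n+d}\to\mathbb R^m$,
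$$\frac1p\sum_j|t_j^*-\hat\theta_j|^2\le J(\hat\pi)\le\mathbb E_{\hat\pi}|t-\chi(r,a)|^2.\tag{4}$$

By (C1) and Lemma 5.3(i), the fourth moments of $t$ are bounded. Proposition 4.3 and uniform integrability show that the right side of (4) tends to $\mathbb E|\theta_0-\chi(r_0,a_0)|^2$.

Bounded continuous functions are dense in $L^2$ of the law of $(r_0,a_0)$. The infimum over $\chi$ is therefore $\mathbb E|\theta_0-\mathbb E[\theta_0\mid r_0,a_0]|^2$. This equals $\operatorname{mmse}(G)$ because $V$ has orthonormal columns. Finally, uniformly in $j$,
$$|\hat V\hat\theta_j-X\beta_j|\le|\hat\theta_j-t_j^*|+O(p^{-1/4}).\qquad∎$$

We also need the error of linear MAPS. The formula is known for fixed dimension (Goldberg, Gurdogan and Kercheval [2025]); we need it for every dimension $o(p)$. For $m=1$, put
$$V=\frac X{|X|},\quad \theta=|X|\beta,\quad \omega=\lim\frac{\|\theta\|^2}p>0,\quad \gamma_p=\frac{\|\theta-P_L\theta\|^2}p,\quad c_p=\frac{\gamma_p}{\gamma_p+\delta^2}.$$
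Since $\gamma_p\le\omega+o(1)$, we have $\limsup c_p\delta^2<\omega$.

**Theorem 4.4.** *Let $m=1$, assume A1–A4, and let $L$ be exogenous with dimension $o(p)$. Put $\tilde\theta=c_pRV+(1-c_p)P_LRV$. Almost surely,*
$$(\hat h_L,b)=\sqrt{1-c_p\delta^2/\omega}+o(1),\qquad \|\tilde\theta-\theta\|^2/p=c_p\delta^2+o(1).\tag{5}$$

*Proof.* Write $RV=\theta+\xi$, where $\xi=ZV$. Lemma 5.1 gives
$$h=\frac{RV}{\|RV\|}+o(1),\qquad \psi_p^2\to\frac\omega{\omega+\delta^2},\qquad \frac{\|\xi\|^2}p\to\delta^2,\qquad (\theta,\xi)=o(p).$$
Lemma 5.2 gives $\|P_L\xi\|=o(\sqrt p)$. Up to errors $o(p)$, the vectors $P_L\theta$, $\theta-P_L\theta$ and $\xi$ are therefore orthogonal, with squared norms $p(\omega-\gamma_p)$, $p\gamma_p$ and $p\delta^2$.

It follows that $\|P_Lh\|^2=(\omega-\gamma_p)/(\omega+\delta^2)+o(1)$. Hence $\tau_p=\gamma_p/\delta^2+o(1)$ and $\tau_p/(1+\tau_p)=c_p+o(1)$. So $\hat h_L$ is the normalization of $\tilde\theta+o(\sqrt p)$, where
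$$\tilde\theta=P_L\theta+c_p(\theta-P_L\theta)+c_p\xi+o(\sqrt p).$$
Using $(1-c_p)\gamma_p=c_p\delta^2$, both $(\tilde\theta,\theta)/p$ and $\|\tilde\theta\|^2/p$ equal $\omega-c_p\delta^2+o(1)$. This quantity is bounded away from zero, and (5) follows. ∎

### 4.2 Proof of Theorems 2.1 and 2.5

Let $W$ have rows $\mathbb E[\beta_j\mid r_j,a_j]$. Put $M=\mathbb E\beta_0\beta_0^T$ and $Q=\mathbb E\mu_0\mu_0^T$. Almost surely, $G_p\to G$, $B^TB/p\to M$ and $W^TW/p\to Q$.

The matrix $Q$ is positive definite. Indeed, if $x\cdot\mu_0=0$ almost surely, then $0=\mathbb E[r_0(x\cdot\beta_0)]=XMx$, so $x=0$.

*The bound for all estimators.* Given the data, the rows of $B-W$ are independent, centered and bounded by $2K$. Let the unit vector $y\in\mathbb R^p$ be a function of the data. By Hoeffding's inequality, each coordinate of $y^T(B-W)$ exceeds $\eta\sqrt p$ in absolute value with probability at most $2\exp(-\eta^2p/(8K^2))$. The Borel–Cantelli lemma gives
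$$y^T(B-W)=o(\sqrt p)\quad\text{almost surely.}\tag{6}$$

Let the columns of $H$ be an orthonormal basis of an estimated subspace. Applying (6) to each column,
$$\tfrac1pB^THH^TB=\tfrac1pW^THH^TW+o(1)\preceq Q+o(1).\tag{7}$$
The squared cosines of the principal angles are the eigenvalues of $(B^TB)^{-1/2}B^THH^TB(B^TB)^{-1/2}$. Eigenvalues are monotone in the semidefinite order, so (7) proves the bound in Theorem 2.5. The case $m=1$ is Theorem 2.1(b).

*Attainment.* Put $S^\circ=WX^T$ and $x_p=\|\hat S-S^\circ\|/\sqrt p$. The strong law gives $\|S-S^\circ\|^2/p\to\operatorname{mmse}(G)$. The $n$ columns of $\hat S-S^\circ$ are functions of the data. Applying (6) to their normalizations bounds the cross term in the expansion
$$\|\hat S-S\|^2/p=x_p^2+o(1)\,x_p+\operatorname{mmse}(G)+o(1).$$
Theorem 4.1 now forces $x_p\to0$.

Thus $\hat W=\hat SX(X^TX)^{-1}$ satisfies $\|\hat W-W\|=o(\sqrt p)$, and its columns lie in the column space of $\hat\Theta$. Since $Q$ is positive definite, that space eventually has dimension $m$. Its orthonormal basis $H$ satisfies $\|HH^TW-W\|=o(\sqrt p)$, so the left side of (7) converges to $Q$. This proves Theorem 2.5.

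For $m=1$, Lemma 5.1 shows that $\hat W$ is eventually a positive multiple of $\hat\Theta$. Hence
$$\big\|\hat h_*-W/\|W\|\big\|\to0.\tag{8}$$
Since $(W,\beta)/p\to\mathbb E\mu_0^2$, we get $(\hat h_*,b)\to\rho$, which is Theorem 2.1(a). ∎

### 4.3 Proof of Theorem 2.2

The strict inequality comes from the following fact, proved in Section 5.

**Proposition 4.5.** *Let $m=1$ and assume A4 and A5. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on $F$, with the following property. If $X\notin\mathcal N$ and $\theta_0=|X|\beta_0$ is bounded, then for no $c>0$ and no measurable $\chi$ is*
$$\mathbb E[\theta_0\mid r_0,a_0]=c\,V\cdot r_0+\chi(a_0)\quad\text{almost surely.}\tag{9}$$

*Proof of Theorem 2.2.* First we check (3). Let $a_j^*$ be the rows of $P_L\beta X^T$, and put $\nu_p=(k_p+\log p)/p$. By Cauchy–Schwarz, $p^{-1}\sum_j|a_j^*|\le K|X|$. By Lemma 5.2,
$$\frac1p\sum_j|a_j-a_j^*|\le\frac{\|P_LZ\|}{\sqrt p}=O(\nu_p^{1/6})=o(\epsilon_p).$$
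Also $\epsilon_p\to0$ and $\epsilon_p\ge p^{-1/7}$ for large $p$. So Theorem 4.1 applies.

Take a subsequence along which the difference of the two errors tends to the upper limit in question. Refine it so that $G_p\to G$ and $c_p\to c$. The entries of $\tilde\theta$ are $c_pV\cdot r_j+(1-c_p)V\cdot a_j$. By Lemma 5.3(iii), the empirical law of $\theta_j-\tilde\theta_j$ converges to the law of $\theta_0-\lambda_0$, where
$$\lambda_0=c\,V\cdot r_0+(1-c)\,V\cdot a_0.$$
Second moments are lower semicontinuous under weak convergence. So (5) gives
$$c\delta^2\ge\mathbb E(\theta_0-\lambda_0)^2=\operatorname{mmse}(G)+\mathbb E\big(\lambda_0-\mathbb E[\theta_0\mid r_0,a_0]\big)^2.\tag{10}$$

The vector $\hat SV$ is eventually a positive multiple of $\hat\Theta$. Theorem 4.1 and (10) give
$$\limsup\|\hat SV-\theta\|^2/p\le\operatorname{mmse}(G)\le c\delta^2<\omega.$$
A vector at distance less than $\|\theta\|$ from $\theta$ is nonzero and makes an acute angle with $\theta$. That distance is at least $\|\theta\|$ times the sine of the angle. Therefore
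$$\liminf(\hat h_*,b)\ge\sqrt{1-\operatorname{mmse}(G)/\omega}\ge\sqrt{1-c\delta^2/\omega}=\lim(\hat h_L,b).\tag{11}$$
This proves (a).

In the situation of (b), formula (5) forces $c>0$. By Proposition 4.5, the last term of (10) is positive. The second inequality in (11) is then strict. ∎

### 4.4 Proof of Proposition 2.3

Take $\delta=1$. Independently for each asset, draw three independent variables:

- $\xi_1=\pm1$ with equal probabilities;
- $\xi_2=0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$;
- $z'\sim N(0,I-VV^T)$.

In model $k$, the asset has beta $(1+\xi_k)/|X|$ and residual $\xi_{3-k}V+z'$. Both models satisfy A1, A2 and A4, and both give the return $(1+\xi_1+\xi_2)V+z'$. The six values of $\xi_1+\xi_2$ are distinct, so the return determines both betas. If the entries of $X$ are equal, the residual is exchangeable and A5 holds.

For GPS in either model, $\omega=2$ and $c_p\to\frac12$, so (5) gives the limit $\sqrt3/2$. Finally,
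$$\|b^{(1)}+b^{(2)}\|^2\to\tfrac12\mathbb E(2+\xi_1+\xi_2)^2=3,$$
and Cauchy–Schwarz gives the bound for $\tilde h$. ∎

### 4.5 Proof of Theorem 2.4

By (5), for (a) and (b) it suffices to have $o(p)$ atoms and $\|\beta-P_{L(\mathcal P)}\beta\|^2=o(p)$. Let $\operatorname{osc}(I)$ be the range of the betas in an atom $I$. Then
$$\|\beta-P_{L(\mathcal P)}\beta\|^2\le\max_I|I|\cdot\sum_I\operatorname{osc}(I)^2.\tag{12}$$

(a) The oscillations sum to at most $2K$. So (12) is at most $4K^2\max_I|I|=o(p)$.

(b) Let $N$ be the width. By the theorem of Dilworth [1950], a finite partial order of width $N$ can be partitioned into $N$ chains. Cut each chain into consecutive runs of length $\ell=\lceil\sqrt{p/N}\rceil$, allowing one shorter run per chain, and use the runs as atoms. There are at most $N+p/\ell\le N+\sqrt{pN}=o(p)$ atoms. Within each chain the oscillations sum to at most $2K$, so (12) is at most $4K^2\ell N=o(p)$.

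(c) Take a set $A$ of $N$ pairwise incomparable indices, and form $\lfloor N/2\rfloor$ disjoint pairs in it. Give each pair the betas $(1,2)$ or $(2,1)$ according to an independent fair coin. Give beta $2$ to every index strictly above an element of $A$, and beta $1$ to all remaining indices. The set where beta equals $2$ is closed upward, so $\beta$ is compatible with the order.

If $\tilde h$ fails to order a pair correctly, that pair contributes at least $1/(2\|\beta\|^2)\ge1/(8p)$ to $\|\tilde h-b\|^2$. Given the other coins, ordering a pair is a test between two Gaussian laws with covariance $\delta^2I$ and means $\sqrt2|X|$ apart. Every such test has average error probability at least
$$c_1=\mathbb P\big(N(0,1)>|X|/(\sqrt2\,\delta)\big).$$
The risk averaged over the coins is thus at least $c_1(N-1)/(16p)$. Some outcome of the coins has at least this risk. ∎

## 5 Supplemental Proofs

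### 5.1 Three Lemmas

We use the following strong law (Chung [1947]). Let $Y_j$ be independent and centered, let $1<\kappa\le2$, and let $0<d_j\uparrow\infty$. If $\sum_j\mathbb E|Y_j|^\kappa/d_j^\kappa<\infty$, then $\sum_{j\le p}Y_j=o(d_p)$ almost surely.

**Lemma 5.1.** *Assume A1–A4 and $\operatorname{rank}X=m$. Almost surely, $Z^T\mathbf 1$, $Z^TB$ and $Z^TZ-p\delta^2I$ are $o(p^{3/4})$, and*
$$R^TR/p=X(B^TB/p)X^T+\delta^2I+O(p^{-1/4}),\qquad \hat V\hat V^TX=X+O(p^{-1/4}).$$
*If $m=1$, then $\hat V\to X/|X|$.*

*Proof.* The entries of the first three matrices are sums of independent centered variables with bounded variances. Apply the strong law with $\kappa=2$ and $d_j=j^{3/4}$. The expansion of $R^TR/p$ follows.

For large $p$, the matrix $X(B^TB/p)X^T$ has the same column space as $X$, and its $m$ nonzero eigenvalues are bounded away from zero. By the theorem of Davis and Kahan [1970], a symmetric perturbation moves the leading spectral projection by at most a constant times its norm divided by the spectral gap. This gives the second estimate.

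For $m=1$, the vector $R^T\mathbf 1/p$ tends to a positive multiple of $X$. The convention $\hat V\cdot R^T\mathbf 1\ge0$ then fixes the sign of the limit. ∎

**Lemma 5.2.** *Assume A4, and let $L$ be exogenous with dimension $k_p=o(p)$. With $\nu_p=(k_p+\log p)/p$, almost surely $\|P_LZ\|^2/p=O(\nu_p^{1/3})$.*

*Proof.* Let $Y$ be a column of $Z$ and put $T=\nu_p^{-1/3}$. Let $Y_j'$ be $Y_j\mathbf 1_{\{|Y_j|\le T\}}$ minus its mean, and put $Y''=Y-Y'$. Then
$$(Y_j'')^2\le2|Y_j|^3/T+2\delta^4/T^2.$$
The strong law with $\kappa=4/3$ and $d_j=j$ shows that $p^{-1}\sum_j|Y_j|^3$ is almost surely bounded. Hence $\|Y''\|^2/p=O(1/T)$.

For $Y'$ we use a standard Gaussian linearization. Let $g$ be an independent standard Gaussian vector in $L$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_j'}\le e^{\lambda^2T^2/2}$, so
$$\mathbb E\exp\frac{\|P_LY'\|^2}{4T^2}=\mathbb E\exp\frac{(g,Y')}{\sqrt2\,T}\le\mathbb E\exp\frac{\|g\|^2}4=2^{k_p/2}.$$
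By Markov's inequality, $\|P_LY'\|^2>4T^2(k_p+2\log p)$ has probability at most $p^{-2}$. The Borel–Cantelli lemma gives $\|P_LY'\|^2/p=O(T^2\nu_p)$. Both bounds are $O(\nu_p^{1/3})$. ∎

Let $\phi$ be the characteristic function of $F$.

**Lemma 5.3.** *Assume A1–A5 and (3). The following hold almost surely.*

*(i) The average $p^{-1}\sum_j|r_j|^4$ is bounded, and is at least $p^{-1}\sum_j|X\beta_j|^4-o(1)$.*

*(ii) Uniformly over all $(s,w,u)$,*
$$\frac1p\sum_je^{i(s\cdot\beta_j+w\cdot a_j)}\big(e^{iu\cdot z_j}-\phi(u)\big)=o(\epsilon_p)\,(1+|s|+|w|+|u|).$$

*(iii) Along every subsequence on which $G_p\to G$, the empirical law of $(\beta_j,a_j,z_j)$ converges to $G\otimes F$.*

*Proof.* (i) Boundedness follows from the strong law for the iid variables $|z_j|^4$. By convexity,
$$|r_j|^4\ge|X\beta_j|^4+4|X\beta_j|^2\,(X\beta_j)\cdot z_j,$$
and the average of the last term tends to zero.

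(ii) By (3), replacing $a_j$ with $a_j^*$ changes the left side by $|w|\,o(\epsilon_p)$. Call the resulting function $D_p$. At each fixed point it is an average of independent centered variables of modulus at most $2$. Hoeffding's inequality gives
$$\mathbb P(|D_p|>p^{-1/4})\le4e^{-\sqrt p/16}.$$
There are polynomially many grid points. So almost surely, for large $p$, we have $|D_p|\le p^{-1/4}$ at all of them.

The Lipschitz constant of $D_p$ is at most
$$\frac1p\sum_j\big(2|\beta_j|+2|a_j^*|+|z_j|+\mathbb E|z_j|\big)=O(1).$$
Hence $D_p=O(p^{-1/4})$ on the cube $[-p,p]^{m+d+n}$. Outside the cube, $|D_p|\le2\le2(|s|+|w|+|u|)/p$. Since $p^{-1/4}=o(\epsilon_p)$, this proves (ii).

(iii) This follows from (ii) and Lévy's continuity theorem. ∎

### 5.2 Proof of Proposition 4.2

Rounding to the grid costs $O(1/p)$, uniformly in $j$. Lemma 5.1 therefore gives $\max_j|\hat Vt_j^*-X\beta_j|=O(p^{-1/4})$. Since $|t_j^*|\le|X\beta_j|+O(1/p)$, Lemma 5.3(i) gives (C1) for large $p$.

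Under $\pi^*$, the residual of asset $j$ is $\zeta=z_j+O(p^{-1/4})$. Apply Lemma 5.3(ii) with $X^T\hat Vs$ in place of $s$, which uniformity permits. Uniformly in $(s,w,u)$, we obtain
$$\Phi_{\pi^*}(s,w,u)=g_{\pi^*}(s,w)\,\phi(u)+o(\epsilon_p)(1+|s|+|w|+|u|).\tag{13}$$

Because $r=\hat Vt+\zeta$,
$$\varphi_-(v,0)=\Phi_{\pi^*}\big(\hat V_-^Tv,0,(v,0)\big),\qquad \varphi_+(v,w)=\Phi_{\pi^*}\big(\hat V_+^Tv,w,(0,v)\big).$$
By (13), the expression inside the brackets in (C2) equals
$$g_{\pi^*}(\hat V_+^Tv,w)\,g_{\pi^*}(\hat V_-^Tv,0)\,\big[\phi(v,0)-\phi(0,v)\big]+o(\epsilon_p)(1+|v|+|w|).$$
The difference $\phi(v,0)-\phi(0,v)$ vanishes by A5. Thus $\pi^*\in\mathcal K_1$ for large $p$, and consequently $|g_{\pi^*}-g_{\pi^0}|\le2\Delta$.

Setting $s=w=0$ in (13) shows that $\phi(u)$ may be replaced there by $f_{\pi^*}(u)$. Since $|f_{\pi^*}|\le1$,
$$|\Phi_{\pi^*}-g_{\pi^0}f_{\pi^*}|\le2\Delta+o(\epsilon_p)(1+|s|+|w|+|u|).$$
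This gives (C3) for large $p$. ∎

### 5.3 Proof of Proposition 4.3

Fix an outcome for which Lemmas 5.1 and 5.3 and Proposition 4.2 hold. The rest of the argument is deterministic.

By Lemma 5.1, $VV^TX=X$. So $V\theta_0=X\beta_0$, and $V$ has the same column space as $X$. Let $g$ be the characteristic function of $(\theta_0,a_0)$. Under any assignment, the law of $(a,r)$ is the empirical law of the data. By Lemma 5.3(iii), it converges to the law of $(a_0,r_0)$.

Weak convergence implies locally uniform convergence of characteristic functions. Every fixed frequency is a limit of grid points, so we may pass to the limit in the constraints.

**Step 1: the law of $(t,a)$.** Choose any $\pi^p\in\mathcal K_1$. By (C1) and Lemma 5.3(i), the laws of $(t,a)$ are tight. Let $(t',a')$ have a subsequential limit law, with characteristic function $g'$. In the limit, (C2) reads
$$g'(V_+^Tv,w)\,g(V_-^Tv,0)\,\phi(v,0)=g'(V_-^Tv,0)\,g(V_+^Tv,w)\,\phi(0,v)$$
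for all $v,w$.

By A6, $[V_-\ V_+]$ has rank $2m$. So there is a matrix $U$ with $V_-^TU=0$ and $V_+^TU=I$. Taking $v=Us$ and using A5 gives
$$\big[g'(s,w)-g(s,w)\big]\,\phi(Us,0)=0.$$
Since $\phi$ is continuous and $\phi(0)=1$, we conclude that $g'(s,w)=g(s,w)$ for all $w$ and all $s$ in a neighborhood of $0$.

At $w=0$, the characteristic function of $t'$ thus agrees near $0$ with that of the bounded vector $\theta_0$. Each coordinate of $t'$ therefore has the same moments as the matching coordinate of $\theta_0$, and so is bounded. For each $w$, both $g'(\cdot,w)$ and $g(\cdot,w)$ are then real analytic on $\mathbb R^m$, and they agree everywhere.

We have shown that $g_{\pi^p}\to g$ locally uniformly for *every* choice of $\pi^p\in\mathcal K_1$. Apply this to $\pi^0$ and to the maximizers defining $\Delta$. Whenever $(s_p,w_p)\to(s,w)$,
$$g_{\pi^0}(s_p,w_p)\to g(s,w),\qquad \Delta(s_p,w_p)\to0.\tag{14}$$

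**Step 2: the joint law.** Now choose $\pi^p\in\mathcal K_2$. The laws of $(t,a,\zeta)$ are tight, since $\zeta=r-\hat Vt$. By (C3) and (14), any subsequential limit has characteristic function $g(s,w)f'(u)$, where $f'$ is the characteristic function of the limit of $\zeta$.

The law of $r=\hat Vt+\zeta$ converges to that of $V\theta_0+z_0$. Hence
$$g(V^Tu,0)\,f'(u)=g(V^Tu,0)\,\phi(u)\qquad\text{for all }u.$$
The function $u\mapsto g(V^Tu,0)$ is real analytic and equals $1$ at $0$, so it is nonzero on a dense set. By continuity, $f'=\phi$. Every subsequential limit is therefore the law of $(\theta_0,a_0,z_0)$, and the proposition follows. ∎

### 5.4 Proof of Proposition 4.5

Suppose (9) holds. Its left side is bounded. Its right side is the sum of the independent variables $c\,V\cdot z_0$ and $c\theta_0+\chi(a_0)$. By Fubini's theorem, both summands are bounded.

*Case 1: $z_0$ is unbounded.* The vectors $x$ for which $x\cdot z_0$ is bounded form a proper subspace, and we have just shown that it contains $X$. Take $\mathcal N$ to be this subspace.

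*Case 2: $z_0$ is bounded.* Put $\Lambda(u)=\log\mathbb Ee^{u\cdot z_0}$. By (9), the variable $(1-c)\theta_0-\chi(a_0)-c\,V\cdot z_0$ is orthogonal to $e^{u\cdot r_0}=e^{\theta_0V\cdot u}e^{u\cdot z_0}$. Independence gives
$$c\,V\cdot\nabla\Lambda(u)=\frac{\mathbb E\big[((1-c)\theta_0-\chi(a_0))\,e^{\theta_0V\cdot u}\big]}{\mathbb Ee^{\theta_0V\cdot u}}.$$
The right side depends on $u$ only through $V\cdot u$. Differentiating shows that $V$ is an eigenvector of $\nabla^2\Lambda(u)$ for every $u$.

There is a point $u_0$, depending only on $F$, at which this Hessian is not a multiple of $I$. Otherwise $\nabla^2\Lambda(u)=\lambda(u)I$ for all $u$. Since $n\ge2$, for each $k$ we can choose $l\ne k$ and obtain
$$\partial_k\lambda=\partial_k\partial_l^2\Lambda=\partial_l(\partial_k\partial_l\Lambda)=0.$$
Then $\Lambda(u)=\delta^2|u|^2/2$, so $z_0$ is a nondegenerate Gaussian vector. This contradicts boundedness.

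Take $\mathcal N$ to be the union of the eigenspaces of $\nabla^2\Lambda(u_0)$. It is a finite union of proper subspaces, and it contains $X$ whenever (9) holds. ∎
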